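# Near-Optimal Rectangle Escape Is NP-Hard at Logarithmic Density, with a Tight Threshold for Equal-or-Disjoint Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

In the rectangle escape problem (REP), each of $n$ axis-aligned rectangles is extended to one of the four sides of a bounding box. The goal is to minimize the density, the largest number of extensions covering one point. Randomized rounding is known to give a $(1+\epsilon)$-approximation when the optimal density $k$ is at least $36\epsilon^{-2}\ln n$.

We show how far this threshold can be lowered. For every sufficiently small fixed $\epsilon>0$, finding a $(1+\epsilon)$-approximation is NP-hard on instances with $k\ge c\,\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,\log n$. This holds even for squares any two of which are equal or disjoint.

We also give a matching randomized algorithm. For rectangles any two of which are equal or disjoint, it finds a $(1+\epsilon)$-approximation whenever $k\ge C\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,\log n$. Both $c$ and $C$ are absolute constants. For arbitrary rectangles, our two bounds differ by a factor of $O(\log(1/\epsilon))$.

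**Keywords:** Rectangle escape, Hardness of approximation, Randomized rounding, Discrepancy

## 1 Introduction

Packing problems often become easy to approximate when their capacities are large, because rounding errors become negligible. Chernoff bounds give a sufficient capacity, but they do not show what capacity is necessary. We study this question for the following problems:

- In the *rectangle escape problem* (REP), the input is a list of $n$ axis-aligned rectangles in a bounding box. Every rectangle must be extended up, down, left or right to the boundary. The *density* of a solution is the largest number of extended rectangles with a common point, and $\mathrm{OPT}$ is the smallest possible density.
- *Stacked REP* is the case in which any two input rectangles are equal or disjoint. Copies are listed separately and counted in $n$. This case includes REP with disjoint rectangles, and the square escape problem with repeated grid points.

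Ma et al. [2] introduced REP as a model of bus routing and gave a $4$-approximation. Assadi et al. [3] showed that ratios below $3/2$ are NP-hard. They also obtained a $(1+\epsilon)$-approximation for large densities by randomized rounding. Aghamolaei and Ghodsi [1] revised that analysis and proved the guarantee for $\mathrm{OPT}\ge 36\epsilon^{-2}\ln n$. Further hardness results concern squares of a grid [4] and restricted sets of directions [3, 5].

The bound of $3/2$ comes from separating density $2$ from density $3$. It leaves open whether the approximation scheme needs the density to grow with $n$, and whether the factor $\epsilon^{-2}$ is necessary.

### 1.1 Contributions

Our main result is a lower bound on the density needed by any polynomial-time $(1+\epsilon)$-approximation, assuming $\mathrm P\ne\mathrm{NP}$. For every sufficiently small fixed $\epsilon$, this density is
$$\Omega\big(\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,\log n\big).$$
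So the factor $\ln n$ in the threshold of [1] is necessary. The bound holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it holds unconditionally for the integrality gap of the standard linear program.

The factor $\epsilon^{-2}$ is not necessary. We give a rounding algorithm that meets the lower bound up to an absolute constant for stacked REP, and up to $O(\log(1/\epsilon))$ for general REP. Table 1 lists the results.

| Range of $k=\mathrm{OPT}$ | Ratio | Result | Reference | Problem |
|---|---|---|---|---|
| any | $4$ | polynomial time | [2] | REP |
| $k\ge2$ | $<3/2$ | NP-hard | [3] | REP |
| $k\ge36\epsilon^{-2}\ln n$ | $1+\epsilon$ | randomized algorithm | [1, 3] | REP |
| $k\ge c\,\epsilon^{-1}\log^{1/2}(1/\epsilon)\log n$ | $1+\epsilon$ | NP-hard | Theorem 1 | Stacked REP |
| $k\ge C\epsilon^{-1}\log^{1/2}(1/\epsilon)\log n$ | $1+\epsilon$ | randomized algorithm | Theorem 3 | Stacked REP |
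| $k\ge C\epsilon^{-1}\log^{3/2}(1/\epsilon)\log n$ | $1+\epsilon$ | randomized algorithm | Theorem 3 | REP |

*Table 1: Results on REP for small fixed $\epsilon$. The constants $c$ and $C$ do not depend on $\epsilon$.*

## 2 Preliminaries

Rectangles are closed, logarithms are to base $2$, and $n\ge2$.

### 2.1 The Linear Program of REP

Let $P(R,\alpha)$ be the *escape path* of $R$ in direction $\alpha$, including $R$ itself. A *fractional solution* consists of weights $x_{R,\alpha}\ge0$ with $\sum_\alpha x_{R,\alpha}=1$ for each $R$. The *load* of a point is the total weight of the paths containing it, and the density is the maximum load. Only $O(n^2)$ points have to be considered. So the minimum fractional density $\mathrm{OPT}_f$ can be computed by linear programming [2].

### 2.2 Vector Balancing and the Discrepancy of Rectangles

Our algorithm uses the following efficient version of results of Banaszczyk [6] and Kulkarni, Reis and Rothvoss [7]. As in [8], real arithmetic and sampling have unit cost.

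**Lemma 1 (Aden-Ali [8, Theorem 1 and inequality (5)]).** *Given vectors $v_1,\dots,v_T$ of Euclidean norm at most $1$, a randomized linear-time algorithm finds signs $\sigma_i\in\{-1,1\}$ such that, for every $j\le T$ and every vector $u$,*
$$\mathbb E\exp\Big\langle u,\sum_{i\le j}\sigma_iv_i\Big\rangle\le\exp(9\|u\|^2/2).$$

Tusnády's problem asks how evenly $m$ points in the plane can be two-colored with respect to all axis-aligned rectangles. Nikolov [9] proved the upper bound $O(\log^{3/2}m)$ by balancing prefix sums, and Wei [10] recently proved a matching lower bound. We use ideas from both proofs.

### 2.3 Expanders and Monotone Formulas

There are constants $d$ and $h>0$ with the following property [11]. For every large $m$, some simple graph on $m$ vertices has maximum degree at most $d$ and has at least $h\min(|S|,m-|S|)$ edges leaving every vertex set $S$. We call such a graph an *expander*.

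Tovey [12] proved that 3SAT is NP-complete when each variable occurs in at most four clauses. Replace every literal $\neg v$ by a new variable $\bar v$, and add the clause $\neg v\vee\neg\bar v$. This preserves satisfiability. So satisfiability is NP-hard for *monotone formulas*, by which we mean that:

- every clause has at most three literals, all positive or all negative;
- every variable occurs in at most four clauses of each sign.

### 2.4 Test Systems

The lines through the sides of a family of squares divide the plane into open *grid cells*. A horizontal or vertical line is *generic* if it contains no side of a square.

**Definition 1 (Test system).** A *test system* consists of a family of squares, any two equal or disjoint, and a finite set of *tests*. A test is a point of a grid cell, outside all squares, with a nonnegative integer *capacity*. The *depth* of the system is the largest number of squares met by a horizontal or vertical line.

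**Definition 2 (Routing).** A *routing* sends every square up or right. The *excess* of a test is its load minus its capacity. A routing is *feasible* if no excess is positive.

## 3 A Lower Bound for REP with Logarithmic Density

### 3.1 Overview of the Reduction

Replacing each rectangle of a hard instance by a stack of copies does not preserve hardness, since a stack can be split between directions. We build a substitute for a stack that is expensive to split.

First, we construct a gadget of size $\mathrm{poly}(m)$, where $m=\Theta(1/\epsilon)$. In every routing, either some stack of the gadget is almost unsplit, or some test has excess $\Omega(\log^{3/2}m)$. An expander turns a split stack into many local errors, as in the consistency gadgets of Papadimitriou and Yannakakis [13]. Suitable shifts then make these errors accumulate at one point.

Next, we nest the gadget to depth $\Theta(\log n/\log m)$. The recursion is modeled on Pálvölgyi's construction of hypergraphs that are not two-colorable [14]. It raises the penalty for splitting to $\Omega(\log n\sqrt{\log m})$, while the number of squares on a line grows only linearly with the depth. The nested gadgets serve as the variables of a formula.

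### 3.2 Choosing the Shifts

We need a one-sided variant of Wei's theorem that allows many zero weights. The proof follows Wei's strategy [10]: reveal one coordinate digit by digit, track an oscillation potential, and take a union bound.

**Lemma 2.** *For every $\delta\in(0,1)$ there are $\eta,c_\delta>0$ such that the following holds for all large $s$ and $m=\lfloor\eta s\rfloor3^s$. There are rationals $\theta_1,\dots,\theta_m\in(0,1)$ such that, whenever $\ell,r\in\{-1,0,1\}^m$ differ in at least $\delta m$ positions, the function*
$$F(\xi,i)=\sum_{j\le i}\big(\ell_j\mathbf 1[\xi<\theta_j]+r_j\mathbf 1[\xi>\theta_j]\big)$$
*satisfies $\max F-\operatorname{mean}F\ge c_\delta\log^{3/2}m$. The maximum and the uniform mean are over $\xi\in(0,1)\setminus\{\theta_1,\dots,\theta_m\}$ and $1\le i\le m$.*

*Proof.* Let $\eta=\delta^2/10^9$ and $q=\lfloor\eta s\rfloor$. For $0\le a\le s$, divide $(0,1)$ into $3^a$ equal *strips*, and divide $\{1,\dots,m\}$ into *windows* of $q3^a$ consecutive indices. Every level $a$ has $3^s$ strip–window pairs.

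Choose each $\theta_j$ independently as the midpoint of a uniformly random level-$s$ strip. Write $\mathbb E_a$ for expectation conditioned on the first $a$ ternary digits of all the $\theta_j$.

Fix $\ell$ and $r$, and put $\mu=r-\ell$. Let $w(\theta,I)$ be $1$, $1/2$ or $0$ according as $\theta$ lies left of, inside or right of the strip $I$. For level-$a$ strips $I$ and windows $W$, define
$$F_a(I,i)=\sum_{j\le i}\big(\ell_j+\mu_jw(\theta_j,I)\big),$$
$$Z_a=3^{-s}\sum_{I,W}\Big(\max_{i\in W}F_a(I,i)-\operatorname*{mean}_{i\in W}F_a(I,i)\Big).$$
We have $Z_0\ge0$. Since $F_s(I,i)$ is the mean of $F(\cdot,i)$ on $I$, we also have $Z_s\le\max F-\operatorname{mean}F$.

*The expected gain of one level.* Fix a level-$a$ strip $I$ and a level-$(a+1)$ window $W'$. The latter consists of three level-$a$ windows $W_1,W_2,W_3$, and we call $W_2$ a *middle* window. Let $i_b$ maximize $F_a(I,\cdot)$ on $W_b$. For each of the three substrips $I'$ of $I$,
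$$\max_{i\in W'}F_{a+1}(I',i)\ge\frac13\sum_{b=1}^3F_{a+1}(I',i_b)+\frac13|X|,\tag{1}$$
where $X=F_{a+1}(I',i_3)-F_{a+1}(I',i_1)$.

Let $N=N(I,W_2)$ count the indices $j\in W_2$ with $\theta_j\in I$ and $\mu_j\ne0$. Under the conditioning, $X$ is a sum of independent terms, each ranging over an interval of length at most $2$. At least $N$ of these terms have variance at least $1/18$.

Suppose $N\ge1$, and let $Y$ be the difference of two conditionally independent copies of $X$. Then $\sigma^2=\mathbb E_aY^2\ge N/9$ and $\mathbb E_aY^4\le3\sigma^4+4\sigma^2\le39\sigma^4$. Hölder's inequality gives
$$\mathbb E_a|X|\ge\tfrac12\mathbb E_a|Y|\ge\frac{\sigma}{2\sqrt{39}}\ge\frac{\sqrt N}{38}.$$

The definition of $w$ gives $\sum_{I'}\mathbb E_aF_{a+1}(I',i)=3F_a(I,i)$ for every $i$. Summing (1) and subtracting the means, we obtain
$$\mathbb E_aZ_{a+1}-Z_a\ge\frac{3^{-s}}{38}\sum_I\sum_{W\text{ middle}}\sqrt{N(I,W)}.\tag{2}$$

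*The sum of the gains.* For $0\le a<s$, call $(j,a)$ *crowded* if at least $2q$ other indices share both the level-$a$ window and the level-$a$ strip of $j$. The number of such indices has mean and variance at most $q$. By Chebyshev's inequality, $(j,a)$ is crowded with probability at most $1/q$. So, with probability at least $1/2$, there are at most $2ms/q\le\delta ms/16$ crowded pairs. Call this event $\mathcal E$. It does not depend on $\ell$ or $r$.

For a uniformly random index $j$, the $s$ events that its level-$a$ window is a middle window are independent and have probability $1/3$. By Chebyshev's inequality, all but $32m/s\le\delta m/2$ indices lie in at least $s/4$ middle windows.

On $\mathcal E$, there are therefore at least $\delta ms/16$ uncrowded pairs $(j,a)$ with $\mu_j\ne0$ and $j$ in a middle window of level $a$. The strip and window of such a pair have $N\le2q$, and hence $\sqrt N\ge N/\sqrt{2q}$. So on $\mathcal E$ the right sides of (2) sum to at least
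$$\frac{3^{-s}}{38}\cdot\frac{\delta ms}{16\sqrt{2q}}\ge2T,\qquad\text{where }T=\frac{\delta s\sqrt q}{2000}.$$

*The fluctuations.* Changing digit $a+1$ of $\theta_j$ affects $F_{a+1}(I',\cdot)$ for at most three strips $I'$. For each of them, it adds $\mathbf 1[i\ge j]$ times a number of absolute value at most $2$. This changes maximum minus mean only in the window of $j$, and by at most $2$. So $Z_{a+1}$ changes by at most $6\cdot3^{-s}=6q/m$.

Expose the $sm$ digits one at a time, level by level. The Azuma–Hoeffding inequality gives
$$\Pr\Big[\sum_{a<s}(Z_{a+1}-\mathbb E_aZ_{a+1})\le-T\Big]\le\exp\Big(-\frac{2T^2}{sm(6q/m)^2}\Big)\le e^{-10m}.$$
There are at most $9^m$ pairs $(\ell,r)$. So some outcome in $\mathcal E$ avoids this event for all of them. For that outcome, $Z_s\ge T\ge c_\delta\log^{3/2}m$ for every pair. ∎

We use Lemma 2 with an absolute constant $\delta$, determined by $d$ and $h$ in the proof of Lemma 3. A sufficiently large $m$ of the form given in Lemma 2 is called *admissible*. Consecutive admissible values differ by a factor of at most $6$.

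### 3.3 The Gadget

Fix an admissible $m$, the shifts $\theta_1,\dots,\theta_m$, and an expander on $m$ vertices. Let $p=\sum_v(\deg v+2)$, so that $2m\le p\le(d+2)m$.

We distribute the indices $0,\dots,p$ as follows. Each vertex $v$ *owns* $\deg v+1$ consecutive indices: one for each incident edge, and one *spoke index*. The indices $0$ and $p$ are *blank*, and so is one index between any two consecutive vertices. Put
$$I_a=[a,a+1],\qquad H_i=[p+3i,\,p+3i+1],\qquad H_i^+=[p+3i,\,p+3i+2].$$

The gadget is an $m\times m$ array of square *blocks* of side $p+3m+3$. Block $(i,j)$ is the $i$-th from the bottom and the $j$-th from the left. In local coordinates, its *column* $a$ has horizontal range $I_a+\theta_i$, and its *row* $a$ has vertical range $I_a+\theta_j$. The block contains these squares:

- For each vertex, a *vertex square* occupies all the columns and rows that the vertex owns.
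- For each edge, with indices $a$ and $a'$ at its two ends, there are two unit *edge squares*. One is in column $a$ and row $a'$, and the other is in column $a'$ and row $a$.
- For each spoke index $a$, there is a *top spoke* $(I_a+\theta_i)\times H_j$ and a *side spoke* $H_i\times(I_a+\theta_j)$.
- The *hub* consists of $m$ copies of $H_i^+\times H_j^+$.

Because of the blank indices, any two squares are equal or disjoint. The lines containing the sides of the blocks meet no squares. The gadget is symmetric in its main diagonal, and its depth is at most $3m$.

Let $\pi_\uparrow$ be the routing that sends vertex squares and hubs up, and all other squares right. Let $\pi_\to$ be the opposite routing. An owned column or row of a block contains one vertex square and one unit square. So in both routings, exactly one square of each owned column goes up, and exactly one square of each owned row goes right.

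We mark the following *sites* on block $(i,j)$:

- The *up-site* is on the bottom side, with abscissa in the interior of $H_i^+\setminus H_i$. Its vertical line meets only the hub of this block. Its load is $0$ in every routing.
- A *hub check* is on the top side, with abscissa in the interior of $H_i$. Its vertical line meets only the hub and the side spokes of this block.
- The *shift checks* are on the top side, at abscissas $a+\xi$. Here $a=1,\dots,p$, and $\xi$ takes one value in each component of $(0,1)\setminus\{\theta_1,\dots,\theta_m\}$.

We also mark the reflections of all these sites in the main diagonal of the gadget. This gives a *right-site* on the left side of each block, and checks on its right side.

Every check has the same load under $\pi_\uparrow$ and $\pi_\to$, and we take this load as its capacity. The capacity is $m$ for a hub check and at most $m$ for a shift check. For large $m$, the gadget has at most $m^5$ squares and sites.

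**Lemma 3.** *There is an integer $G=\Theta(\log^{3/2}m)$, with $1\le G\le m/1000$, such that in every routing of the gadget, either some hub sends at least $0.99m$ squares in one direction, or some check has excess at least $G$.*

*Proof.* Let $G=\lfloor\frac14\delta c_\delta\log^{3/2}m\rfloor$, and suppose that a routing satisfies neither conclusion.

*The errors in one block.* For an owned index $a$, let $f(a)+1$ be the number of squares of column $a$ that go up, and let $g(a)+1$ be the number of squares of row $a$ that go right. Put $f(a)=g(a)=0$ for blank $a$. All these values lie in $\{-1,0,1\}$.

Let $S_\uparrow$ count the side spokes that go up, and let $S_\to$ count the top spokes that go right. The hub sends more than $0.01m$ squares in each direction. So the two hub checks give
$$S_\uparrow,\,S_\to\le0.991m,\qquad S_\uparrow+S_\to\le m+2G.$$

Every square outside the hub contributes its side length to $\sum_a(f(a)+g(a))+S_\uparrow+S_\to$, whichever way it goes. This expression equals $m$ under $\pi_\uparrow$, so it always equals $m$. Therefore
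$$\sum_a\big(f(a)+g(a)\big)\ge-2G.\tag{3}$$

Call a vertex *good* if $f$ and $g$ vanish on its indices, and let $\beta$ be the number of other vertices. If the square of a good vertex goes up, its top spoke goes right. If it goes right, its side spoke goes up. So at most $0.991m+\beta$ vertex squares go in either direction.

Adjacent good vertices go in the same direction. Indeed, if $v$ went up and $v'$ went right, the edge square in a column of $v$ and a row of $v'$ could go neither way.

If $\beta\le0.004m$, then at least $0.005m$ vertices go in each direction. At least $0.005hm$ edges join the two classes, and each has an end that is not good. So in all cases $\beta\ge c_1m$, where $c_1=\min(0.004,\,0.005h/d)$.

A *jump* of $f$ is an index $a$ with $f(a)\ne f(a-1)$, and likewise for $g$. The indices of each vertex follow a blank index, so every vertex that is not good owns a jump. We set $\delta=c_1/(4(d+2))$. Then each block has at least $4\delta p$ jumps.

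*Adding the errors of the blocks.* Write $f_{ij},g_{ij}$ for the functions of block $(i,j)$. By symmetry, we may assume that the functions $f_{ij}$ have at least $2\delta pm^2$ jumps in total. Then for at least a $\delta$ fraction of the $pm$ pairs $(j,a)$, the index $a$ is a jump of $f_{ij}$ for at least $\delta m$ values of $i$.

The excess of the shift check at abscissa $a+\xi$ on block $(i,j)$ is
$$F_{j,a}(\xi,i)=\sum_{i'\le i}\big(f_{i'j}(a-1)\mathbf 1[\xi<\theta_{i'}]+f_{i'j}(a)\mathbf 1[\xi>\theta_{i'}]\big).$$
A maximum is never smaller than a mean. So Lemma 2 gives
$$\frac1{pm}\sum_{j,a}\big(\max F_{j,a}-\operatorname{mean}F_{j,a}\big)\ge\delta c_\delta\log^{3/2}m\ge4G.\tag{4}$$

We now bound the means from below. Since $0$ and $p$ are blank,
$$\sum_{a=1}^p\int_0^1F_{j,a}(\xi,i)\,d\xi=\sum_{i'\le i}\sum_af_{i'j}(a).\tag{5}$$
Apply the reflected identity to the shift checks on the right side of block $(i',m)$. Their excesses are below $G$, so $\sum_{j,a}g_{i'j}(a)\le pG$. By (3), for every $i'$,
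$$\sum_{j,a}f_{i'j}(a)\ge-pG-2mG\ge-2pG.$$

Summing (5) over $j$ now shows that $\operatorname{mean}F_{j,a}$ is at least $-2G$ on average over $(j,a)$. Every $\max F_{j,a}$ is below $G$. So the left side of (4) is at most $3G$, a contradiction. ∎

### 3.4 Nesting the Gadget

**Lemma 4.** *Let $t\ge1$ be an integer and $Q=tm$. There is a test system with $m^{O(t)}$ squares and tests, depth at most $603Q$ and capacities at most $Q$, with these properties:*

1. *It has a feasible routing $\Pi_\uparrow$ in which every generic vertical line meets at most $101Q$ squares that go up, and every generic horizontal line meets at most $Q$ squares that go right. It also has a feasible routing $\Pi_\to$ with these two bounds exchanged.*
2. *If all excesses of a routing are below $tG$, then some generic vertical line meets at least $99Q$ squares that go up, or some generic horizontal line meets at least $99Q$ squares that go right.*

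*Proof.* Replace each site of the gadget by a small square *box* in the same grid cell. Choose the boxes to have pairwise disjoint projections on both axes. Put a scaled copy of the gadget, together with its boxes, inside each box, and continue recursively.

The *history* of a box is the sequence of sites leading to it, including its own site. We leave a box empty as soon as its history contains $100t$ up-sites, $100t$ right-sites, or $t$ checks. In the last case, we put a test at its center. The capacity of this test is the sum of the capacities of those $t$ checks.

Histories have length at most $201t$, which gives the bound on the size. The copies met by a horizontal or vertical line form one nested chain. So the depth is at most $201t\cdot3m$. For the same reason, the load at the center of an empty box is the sum of the loads of the sites in its history, each computed in its own copy. Up-sites and right-sites have load $0$. Hence the excess of a test is the sum of the excesses of its $t$ checks.

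Let $\Pi_\uparrow$ use $\pi_\uparrow$ in every copy. All excesses are then $0$. In one copy, a generic vertical line meets at most $m$ squares that go up, and it meets none if it passes through the box of a right-site. The box containing the last copy of its chain has fewer than $100t$ up-sites and fewer than $t$ checks in its history. This gives the bound $101Q$.

Similarly, a generic horizontal line meets at most $m$ squares of one copy that go right. It meets none if it passes through the box of an up-site. It also meets none if it passes through the box of a right-site, because the hubs go up. This gives the bound $Q$. The routing $\Pi_\to$ is symmetric.

For the second property, start in the outermost copy and apply Lemma 3. If a hub sends at least $0.99m$ squares up, enter the box of its up-site. Otherwise, if a hub sends that many right, enter the box of its right-site. Otherwise, enter the box of a check with excess at least $G$. Repeat until the box is empty.

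The final history cannot contain $t$ checks, since its test would have excess at least $tG$. If it contains $100t$ up-sites, the vertical line through the center of the box meets all the corresponding hubs. These send at least $100t\cdot0.99m=99Q$ squares up. The case of $100t$ right-sites is symmetric. ∎

### 3.5 Replacing the Tests by Squares

**Lemma 5.** *Consider a nonempty test system whose depth and capacities are at most $\Delta$, and an integer $k\ge8\Delta$. In time polynomial in $k$ and the size of the system, one can construct a stacked REP instance of squares such that:*

1. *If the system has a feasible routing, then $\mathrm{OPT}=k$. If it has a feasible fractional routing, then $\mathrm{OPT}_f=k$.*
2. *If $\mathrm{OPT}\le k+D$, then some routing has all excesses at most $3D$.*

*Proof.* Add a test of capacity $0$ below all the squares in every vertical slab of the grid. Add another to the left of all the squares in every horizontal slab. These tests have load $0$ in every routing.

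Replace each test $z$, of capacity $\mathrm{cap}(z)$, by a stack of $k-\mathrm{cap}(z)$ copies of a small square in its grid cell. Give different stacks disjoint projections on both axes, and choose a bounding box containing everything. Some stacks have size $k$, so $\mathrm{OPT}\ge\mathrm{OPT}_f\ge k$.

Given a feasible routing, integral or fractional, split every new stack as evenly as possible among the four directions. No new stack is reached by a path from another new stack, so its points have load at most $k$. Any other point is reached by at most one new stack vertically and one horizontally. Its load is at most $2\lceil k/4\rceil+2\Delta\le k$.

Conversely, take a solution of density at most $k+D$. The original squares put load at most $\mathrm{cap}(z)+D$ on each test $z$. By the added tests, every generic vertical line meets at most $D$ original squares that go down. Likewise, every generic horizontal line meets at most $D$ that go left. Send the former up and the latter right. This adds at most $2D$ to the load of each test. ∎

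### 3.6 The Reduction

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ such that the following problem is NP-hard for every fixed $\epsilon\in(0,\epsilon_0]$. Given a stacked REP instance of $n$ squares and an integer*
$$k\ge c\,\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,\log n,$$
*distinguish $\mathrm{OPT}=k$ from $\mathrm{OPT}>(1+\epsilon)k$.*

*Proof.* Let $m$ be the largest admissible number not exceeding $1/(10^5\epsilon)$. For small $\epsilon_0$, it exists and $\log m=\Theta(\log(1/\epsilon))$. The gadget depends only on $\epsilon$, so it can be built into a deterministic reduction.

Take a monotone formula with $M$ variables and clauses in total. We may assume $M\ge1/\epsilon$. Put $t=\lceil\log M/\log m\rceil$ and $Q=tm$. Number the variables first and the clauses after them, and let $J_r=[2r,2r+1]$. We build a test system as follows.

- For each variable $v$, put a copy of the system of Lemma 4 in the interior of $J_v\times J_v$.
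- If $v$ occurs in a positive clause $C$, add a stack of $25Q$ copies of $J_v\times J_C$. If $v$ occurs in a negative clause $C$, add $25Q$ copies of $J_C\times J_v$.
- In every vertical slab of the grid within some $J_r$, put a test above all the squares. In every horizontal slab within $J_r$, put a test to the right of all the squares. The capacity is $101Q$ if $r$ is a variable, and $25(|C|-1)Q$ if $r$ is a clause $C$.

In a routing, no path from outside $J_v\times J_v$ enters that square. The depth and all capacities are at most $\Delta=703Q$.

*A satisfying assignment gives a feasible routing.* If $v$ is true, use $\Pi_\to$ for its copy and send all its stacks up. The tests above it have load at most $Q+4\cdot25Q=101Q$. The tests to its right also have load at most $101Q$. If $v$ is false, use $\Pi_\uparrow$ and send all its stacks right. The tests of a clause receive only the stacks of its false literals, and there are at most $|C|-1$ of these.

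*A routing with all excesses below $tG$ gives a satisfying assignment.* Set $v$ to false if its copy has a vertical line as in Lemma 4(2). Otherwise, its copy has such a horizontal line, and we set $v$ to true.

Suppose $v$ is false. The test in the slab of its vertical line has load below $101Q+tG\le102Q$, and the copy supplies at least $99Q$ of this load. So each positive stack of $v$ sends fewer than $3Q$ squares up, and more than $22Q$ squares right.

If all the variables of a positive clause $C$ were false, the test to the right of its stacks would have excess more than
$$22|C|Q-25(|C|-1)Q\ge16Q>tG.$$
So every positive clause is satisfied. The argument for negative clauses is symmetric.

*The parameters.* Apply Lemma 5 with $k=tG\lfloor1/(4\epsilon)\rfloor$. This is allowed because $k\ge25000Q\ge8\Delta$. A satisfiable formula gives $\mathrm{OPT}=k$. An unsatisfiable formula gives
$$\mathrm{OPT}\ge k+tG/3>(1+\epsilon)k.$$

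We have $m^t\le M^2$ and $k\le M^3$. So $n\le M^{O(1)}$ with an absolute exponent, and the reduction takes polynomial time. In particular, $\log n=O(t\log m)$, and
$$k=\Omega\big(\epsilon^{-1}t\log^{3/2}m\big)=\Omega\big(\epsilon^{-1}\sqrt{\log(1/\epsilon)}\,\log n\big)$$
with absolute constants. ∎

**Theorem 2.** *For every $\epsilon\in(0,\epsilon_0]$, there are arbitrarily large stacked REP instances with $\mathrm{OPT}_f\ge c\,\epsilon^{-1}\sqrt{\log(1/\epsilon)}\log n$ and $\mathrm{OPT}>(1+\epsilon)\mathrm{OPT}_f$.*

*Proof.* Apply the construction of Theorem 1 to the formula $v\wedge\neg v$, with any large $t$. Use the average of $\Pi_\uparrow$ and $\Pi_\to$, send the positive stack up, and send the negative stack right. The tests inside $J_v\times J_v$ are satisfied, and the clause tests have load $0$. The remaining tests have load at most $51Q+25Q\le101Q$. So $\mathrm{OPT}_f=k$ by Lemma 5. The formula is unsatisfiable, so $\mathrm{OPT}>(1+\epsilon)k$. ∎

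## 4 A Rounding Algorithm for REP

Algorithm 1 rounds one binary digit at a time, following Lovász, Spencer and Vesztergombi [15]. For stacked instances, it uses prefix sums to handle one coordinate, as in Nikolov's proof [9]. A range tree whose degree depends on the density handles the other coordinate.

Throughout this section, $\gamma=1/2$ for stacked instances and $\gamma=3/2$ for general instances.

> **Algorithm 1: Rounding by vector balancing**
>
> **Input:** $n$ rectangles and a bounding box.
> **Output:** a direction for each rectangle.
>
> 1. Compute an optimal fractional solution, and let $t_0=\lceil\log(3n)\rceil$.
> 2. For each rectangle, round three weights down to multiples of $2^{-t_0}$, and give the remainder to the fourth.
> 3. For $t=t_0,\dots,1$:
>    1. For each rectangle, pair up the directions whose weights are odd multiples of $2^{-t}$.
>    2. Choose a sign $\sigma$ for every pair $(R,\alpha,\alpha')$ using Lemma 8.
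>    3. Add $\sigma2^{-t}$ to $x_{R,\alpha}$ and subtract it from $x_{R,\alpha'}$.
> 4. Return the directions of weight $1$.

The pairing is possible because the four weights sum to $1$. After iteration $t$, all weights are nonnegative multiples of $2^{-t+1}$.

The first lemma is a classical fact about translating rectangles [16]. We include a proof.

**Lemma 6.** *The rectangles of a stacked instance can be ordered in polynomial time so that those meeting any vertical line appear from bottom to top, and those meeting any horizontal line appear from left to right.*

*Proof.* Copies can be listed consecutively, so assume the rectangles are disjoint. It suffices to find a rectangle whose upward and rightward paths meet no other rectangle. We can then put it last and repeat.

Call a rectangle *exposed* if its upward path meets no other rectangle. Exposed rectangles exist and have disjoint projections on the $x$-axis. Let $R$ be the rightmost one, and let $L$ be the line through its right side.

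Suppose the rightward path of $R$ meets another rectangle. Then some rectangle lies strictly right of $L$ and has its top at least as high as the bottom of $R$. Among all such rectangles, let $R'$ have the highest top. It is not exposed, so its upward path meets a rectangle $R''$. By the choice of $R'$, the rectangle $R''$ meets $L$. Its bottom is higher than the bottom of $R$, so it meets the upward path of $R$. This contradicts the fact that $R$ is exposed. ∎

For a list and a power of two $b$, the *$b$-pieces* of the list are its aligned segments of lengths $1,2,4,\dots,b$. Each item lies in at most $1+\log b$ pieces. A prefix of length $\ell$ is a disjoint union of at most $\ell/b+\log b$ pieces.

**Lemma 7.** *Let $b\in[2,2n]$ be a power of two. Suppose that a family of at most $n$ intervals covers each point at most $b\log n$ times. In polynomial time, one can construct canonical subfamilies such that:*

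- *each interval belongs to $O(\log b)$ canonical subfamilies;*
- *the intervals containing any given point form a disjoint union of $O(\log n)$ canonical subfamilies.*

*Proof.* The endpoints divide the line into at most $4n+1$ points and open intervals. Make these the leaves of a $b$-ary tree of height $O(\log n/\log b)$. Assign each input interval to the lowest common ancestor of its endpoints. It starts in one child of this node, ends in a later child, and covers all children in between.

For each child, make two lists of the intervals assigned to its parent: those starting in the child and those ending in it. Sort each list by decreasing number of leaves of the child covered. The $b$-pieces of these lists are canonical.

Also build a binary tree on the $b$ children of each node. The children strictly between the two ends of an interval form a disjoint union of $O(\log b)$ subtrees of this binary tree. For each subtree, the intervals that use it form a canonical subfamily. This proves the first property.

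Now fix a leaf. At each ancestor, the assigned intervals containing the leaf consist of two list prefixes and at most $1+\log b$ subfamilies from the binary tree. These are pairwise disjoint. The lengths of all the prefixes sum to at most $b\log n$. So the total number of canonical subfamilies used is at most
$$O(\log n/\log b)\cdot O(\log b)+(b\log n)/b=O(\log n).\qquad∎$$

**Lemma 8.** *Suppose the density is at most $K$ before iteration $t$. In expected polynomial time, one can find signs that increase it by at most*
$$O\big(2^{-t}\log n\cdot\log^\gamma(2+2^tK/\log n)\big).$$

*Proof.* Let $\mathcal R_\alpha$ be the set of rectangles whose weight in direction $\alpha$ is an odd multiple of $2^{-t}$. A line parallel to $\alpha$ meets at most $2^tK$ of them, since their paths share a boundary point.

Let $b$ be the least power of two that is at least $\max(2,\min(n,2^tK/\log n))$. For each $\alpha$, apply Lemma 7 to the projections of $\mathcal R_\alpha$ on the axis perpendicular to $\alpha$.

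*Stacked instances.* Use one coordinate for each canonical subfamily of each direction. The vector of a pair $(R,\alpha,\alpha')$ is $1$ on the subfamilies for $\alpha$ that contain $R$, is $-1$ on those for $\alpha'$ that contain $R$, and is $0$ elsewhere. Its norm is $O(\sqrt{\log b})$. Order the pairs by Lemma 6, rescale the vectors, and apply Lemma 1.

Fix a point $z$ and a direction $\alpha$. Consider the members of $\mathcal R_\alpha$ that meet the line through $z$ parallel to $\alpha$. Let $u$ be the indicator vector of the canonical subfamilies that partition them, so $\|u\|=O(\sqrt{\log n})$. Among these rectangles, those with $z\in P(R,\alpha)$ form a prefix or a suffix of the order.

The change in the load of $z$ from direction $\alpha$ is therefore $2^{-t}\langle u,S\rangle$, where $S$ is a signed prefix sum or a difference of two such sums. Use Lemma 1 and a union bound over the $O(n^2)$ relevant choices of $(z,\alpha)$. With probability at least $1/2$, all the changes are
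$$O\big(2^{-t}\sqrt{\log b}\cdot\sqrt{\log n}\cdot\sqrt{\log n}\big).$$

*General instances.* Sort each canonical subfamily of $\mathcal R_\alpha$ by the position along $\alpha$ at which its paths start. Use the $b$-pieces of these lists as coordinates, and define the vectors in the same way. Each rectangle lies in $O(\log^2b)$ pieces, so the vectors have norm $O(\log b)$.

In each canonical subfamily used for $z$, the paths containing $z$ form a prefix. Together, these prefixes consist of $O(\log n\log b)$ pieces. Applying Lemma 1 to the full signed sum, with probability at least $1/2$ all the changes are
$$O\big(2^{-t}\log b\cdot\sqrt{\log n\log b}\cdot\sqrt{\log n}\big).$$

In both cases, the bound can be checked in polynomial time, and we repeat until it holds. ∎

**Theorem 3.** *Algorithm 1 runs in expected polynomial time and returns a solution of density at most*
$$\mathrm{OPT}_f+O\big(\log n\cdot\log^\gamma(2+\mathrm{OPT}_f/\log n)\big),$$
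*where $\gamma=1/2$ for stacked REP and $\gamma=3/2$ for general REP. So there is an absolute constant $C$ such that, for every $\epsilon\in(0,1/2]$, it is a $(1+\epsilon)$-approximation whenever*
$$\mathrm{OPT}\ge C\epsilon^{-1}\log^\gamma(1/\epsilon)\log n.$$

*Proof.* Let $K_0=\mathrm{OPT}_f+\log n$, and let $A$ be a large constant. Step 2 increases the density by at most $1$.

Suppose the density was at most $AK_0$ before each iteration performed so far. By Lemma 8, the total increase is at most
$$1+\sum_{t\ge1}O\Big(2^{-t}\log n\cdot\log^\gamma\big(2+\tfrac{2^tAK_0}{\log n}\big)\Big)=O\Big(\log n\cdot\log^\gamma\tfrac{2AK_0}{\log n}\Big),\tag{6}$$
with constants independent of $A$.

Since $\log^\gamma(2y)=O(\sqrt y)$ for $y\ge1$, the increase is $O(\sqrt A\,K_0)$. For a sufficiently large $A$, the density is therefore still at most $AK_0$. By induction, (6) holds at the end, which proves the first claim.

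For the second claim, put $y=\mathrm{OPT}/\log n$. Since $\mathrm{OPT}_f\le\mathrm{OPT}$, the relative error is $O(\log^\gamma(2+y)/y)$. This is at most $\epsilon$ when $y\ge C\epsilon^{-1}\log^\gamma(1/\epsilon)$ and $C$ is large enough. ∎

## 5 Conclusions

For every sufficiently small fixed $\epsilon$, the density at which stacked REP admits a randomized $(1+\epsilon)$-approximation is $\Theta(\epsilon^{-1}\sqrt{\log(1/\epsilon)}\log n)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same threshold holds unconditionally for the integrality gap of the linear program to be at most $1+\epsilon$.

Two questions remain open. For arbitrary rectangles, our bounds place the exponent of $\log(1/\epsilon)$ between $1/2$ and $3/2$. Also, our reduction uses repeated squares, so it does not show that the threshold is tight when all rectangles are pairwise disjoint.
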